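\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\uc}{\underline{c}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{How Much Must Prices Vary?\\ Sharp Lower Bounds for Cost-optimal Sequential Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential testing policy weighs the predictive value of each test against its price. Without margin conditions, existing regret bounds for learning such policies are of first order in the estimation error. One might expect this to matter only at exceptional prices, where two decisions tie. We show that it can be unavoidable throughout a box of prices. Under squared loss, with $M\ge 2+\frac12\log_2 n$ tests and $n\ge32M$ records, we construct two laws on which every learner has regret of order at least $(Mn)^{-1/2}$ at every price vector within $6\%$ of a common nominal price. We then determine how much price variation removes the obstruction. Fix $M$, and let prices vary independently and uniformly within $\pm\eps$ of a small common value. For finite-valued tests with large enough alphabets, a binary outcome, sequential missingness at random and positivity, the minimax price-averaged regret has exact order $\min\{r_n,\,r_n^2\eps^{-\lceil M/2\rceil}\}$, where $r_n$ is the parametric or H\"older estimation rate. When $M$ grows and prices range over a factor of two, the worst two-point problem loses its nearly $1/n$ rate at $M$ of order $\log n/\log\log n$. Finally, with two tests, COST-Q with cell-mean regressions and true nuisance functions has worst-case regret of order at least $n^{-1/2}$ on an open set of prices where the minimax average regret is $O(1/n)$.
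\end{abstract}

\section{Introduction}

A diagnostic work-up is a series of purchases. After each result, the clinician decides whether another measurement is worth its price, and if so which one. Prices differ between hospitals and insurers, and the burden of a procedure differs between patients. A rule learned from past records must therefore serve a range of prices, and it is natural to judge it over that range.

\citet{cai2025} studied individualized test selection with complete data. \citet{zhou2026} treated retrospective records, in which earlier results determine which tests are missing. Their method, COST-Q, regresses doubly robust pseudo-outcomes along each acquisition path. For two tests, they bound its regret by a sum of estimation errors, and they list patient-specific costs and larger action spaces as open directions. Related guarantees are also of first order. \citet{rezvan2026} give root-$n$ bounds under a hard budget, and \citet{chen2025} find a $T^{2/3}$ rate for online testing at fixed prices. These results leave open whether slow learning is confined to a few unlucky price vectors.

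Faster rates are usually derived from a margin condition, which limits near-ties between actions \citep{audibert2007,luedtke2017,hu2021}. Price variation appears to supply such a condition for free. For a single binary decision, averaging regret over the cost threshold gives squared error \citep{schervish1989}, and \citet{flores2026} derive a proper scoring rule from sequential search. For nonadaptive selection among $M$ items, the isolation lemma shows that random prices typically separate the best subset from the runner-up by an inverse polynomial in $M$ \citep{mulmuley1987,beier2006}.

Adaptive testing has a feature that these arguments do not address, and that is central to \citet{zhou2026}: two acquisition paths can reach the same information state. The paths then cost the same, whatever the prices are. A change in prices barely moves the choice between them. Yet that choice can determine which further test a patient receives.

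In this paper we turn this feature into sharp lower bounds. Each additional pair of tests shrinks the gap between two competing policies by a factor proportional to the price range $\eps$. This yields a gap of order $\eps^{\lceil M/2\rceil}$ at all prices in a box (Proposition~\ref{prop:hard}), so logarithmically many tests force nearly root-$n$ regret at each of them (Theorem~\ref{thm:every}). We prove that no construction has a larger exponent (Theorem~\ref{thm:oracle}), which gives the exact minimax rate for finite-valued tests (Theorem~\ref{thm:minimax}). We also find the order of the number of tests at which random prices stop helping (Theorem~\ref{thm:growing}), and show that path-specific estimation can miss the optimal rate (Proposition~\ref{prop:costq}). We know of no earlier determination of either the exponent or this threshold.

The construction uses standard secret sharing \citep{shamir1979,ito1989}. It is similar in spirit to the perturbation-resistant examples of \citet{christ2023}, which concern the running time of policy iteration. The upper bound controls an error by the size of the quantity being estimated, as in the first-order bounds of \citet{foster2021}. All proofs are in the Supplementary Material below.

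\section{Method}

\subsection{Problem setup}

A patient has a free baseline block $X_0$, optional Euclidean-valued tests $X_1,\dots,X_M$, and an outcome $Y\in[0,1]$, with joint law $P$. For $S\subseteq\{1,\dots,M\}$, write $\X_S=(X_0,(X_j)_{j\in S})$ and $m_S=\EE(Y\mid \X_S)$. A policy $\dd$ orders tests adaptively, stops with a set $S_\dd$, and reports a prediction $\widehat Y_\dd\in[0,1]$. At the price vector $c$, its cost-augmented loss, the optimal value and the regret are
\[
J_P(\dd,c)=\EE_P\Big[(Y-\widehat Y_\dd)^2+\sum_{j\in S_\dd}c_j\Big],\quad
V_P(c)=\inf_\dd J_P(\dd,c),\quad
\Reg_P(\dd,c)=J_P(\dd,c)-V_P(c).
\]
A learner maps $n$ independent records and a price vector $c$ to a policy $\widehat\dd_c$. Its \emph{price-averaged regret} is $\int\EE\,\Reg_P(\widehat\dd_c,c)\,d\nu(c)$, where $\nu$ is uniform on a box of half-width $\eps$. This is its regret when each patient's prices are drawn from $\nu$, independently of the clinical variables, and are known before testing.

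\paragraph{Data collection and identification}
A record contains $X_0$, $Y$, and the ordered list of tests performed with their results.

\begin{assumption}[Sequential MAR]\label{as:mar}
Each recorded decision is drawn from a fixed kernel that depends only on $X_0$ and on the tests and results already seen.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For every value of $(X_0,\dots,X_M)$, the probability that all tests are performed, in some order, is at least $\upi>0$.
\end{assumption}

For $M=2$, these correspond to the two identification assumptions of \citet{zhou2026}, with a weaker form of positivity. Our lower bounds hold even with complete records, and hence under every such mechanism.

\subsection{Optimal policy and contrast functions}\label{sec:contrast}

Fix the baseline. Let $Q_i$ be the optimal loss among policies that start with test $i$, and $Q_{ij}$ the optimal loss among those that start with both $i$ and $j$. Since $Q_{ij}$ does not depend on the order,
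\begin{equation}\label{eq:diamond}
Q_i-Q_j=(Q_{ij}-Q_j)-(Q_{ij}-Q_i).
\end{equation}
The contrast $Q_{ij}-Q_j$ is the value of postponing test $i$. It does not depend on $c_j$. It is convex in $c_i$, with slope equal to the probability that the postponed test is never ordered. When both skipping probabilities are small, the gap \eqref{eq:diamond} hardly responds to $c_i$ or $c_j$. Our construction exploits this, and our upper bound measures how far it can be exploited.

\subsection{Estimation strategy}\label{sec:est}

Let $\mathcal P=\mathcal P(M,A,p,\beta)$ be the following model. The baseline is uniform on $[0,1]^p$, each test takes values in a fixed set of size $A$, and $Y$ is binary. The square root of each conditional cell probability, as a function of $x_0$, lies in the H\"older ball of smoothness $\beta>0$ and radius $2$. For $p=0$ there is no baseline, and $\mathcal P$ contains all laws on the cells. Put $r_n=n^{-\beta/(2\beta+p)}$, so that $r_n=n^{-1/2}$ when $p=0$.

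Under Assumption~\ref{as:mar}, the likelihood of a record is a propensity factor times the marginal density of $(\X_S,Y)$. We maximize the product of these marginal densities, over $\mathcal P$ if $p=0$ and over a finite sieve otherwise (Supplementary~\ref{s:est}). No propensity model is needed. Given the estimate $\widehat P$, backward induction yields the policy $\dd^{\widehat P}_c$ that is optimal under $\widehat P$. It predicts with the conditional means of $\widehat P$.

\section{Theoretical Analysis}

We first give the hard family, then show that it is extremal, and finally let the number of tests grow. Throughout, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\subsection{Lower bounds that hold at every price}

Consider $2L+1$ tests and no baseline. There is a single test $\star$ with nominal price $\bar c_0$. For $1\le l\le L$, there is a pair of tests $(l,+1),(l,-1)$ with common nominal price $\bar c_l$. Suppose that
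\begin{equation}\label{eq:prices}
\min_l\bar c_l\ge\uc>0,\qquad \bar c_0+2\sum_{l=1}^L\bar c_l\le\frac1{32},\qquad 0<\rho:=\frac{\eps}{\uc}\le\frac1{16},
\end{equation}
and put $\Delta=2\eps(4\rho)^L$.

\begin{prop}[A near-tie throughout a box]\label{prop:hard}
Under \eqref{eq:prices}, there are laws $P_\theta$, $|\theta|\le3\uc/4$, affine in $\theta$, with binary $Y$ and at most $3^{2L+2}$ values per test, such that:
\begin{enumerate}
\item[(i)] the predictors $m_S$ do not depend on $\theta$;
\item[(ii)] $H^2(P_{u+\theta},P_{u-\theta})\le150\,\theta^2/\uc$ whenever both laws are defined;
\item[(iii)] if every price is within $\eps$ of its nominal value and $0\le s\le3\uc/4$, then
\[
2V_{P_0}(c)-V_{P_s}(c)-V_{P_{-s}}(c)\ge s/2-\Delta .
\]
\end{enumerate}
\end{prop}

The two competing policies differ in which member of pair $L$ they order first. A rare opportunity to stop early ties this choice to the order within pair $L-1$, and so on down to the decision about $\star$. Each link is masked by a random sign, so that price differences in the lower pairs cancel in expectation. A link therefore only needs to outweigh the price variation in the link below it, and can be weaker by a factor $4\rho$. Under $P_0$, both policies are within $\Delta$ of optimal, although they disagree about ordering $\star$ for at least $11/12$ of patients when $L\ge1$.

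\begin{theorem}[Slow learning at every price]\label{thm:every}
Let $n\ge32M$, $M\ge2+\frac12\log_2n$ and $\bar c=1/(32M)$. There are two laws $P_+,P_-$ with the same predictors $m_S$ such that, for every learner and every $c\in[\frac{15}{16}\bar c,\frac{17}{16}\bar c]^M$,
\[
\frac12\sum_{\pm}\EE_{P_\pm}\Reg_{P_\pm}(\widehat\dd_c,c)\ge\frac1{2300\sqrt{Mn}} .
\]
\end{theorem}

The two laws do not depend on $c$. The bound therefore survives averaging over any price distribution on this box.

\subsection{From the lower bound to the minimax rate}

The next result shows that the exponent in Proposition~\ref{prop:hard} is the largest possible. It needs no margin or smoothness condition.

\begin{theorem}[Oracle inequality with the sharp exponent]\label{thm:oracle}
Let $\nu$ be uniform on a box in $[0,1]^M$ of half-width $\eps$. For all laws $P,\widetilde P$,
\[
\int\Reg_P(\dd^{\widetilde P}_c,c)\,d\nu(c)\le\Gamma\,H^2(P,\widetilde P),
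\]
where $\Gamma$ may be taken to be any of the following:
\begin{enumerate}
\item[(a)] $C_M\,\eps^{-\lceil M/2\rceil}\log^M(e/\eps)$;
\item[(b)] $C_{M,A}\,\eps^{-\lceil M/2\rceil}$, if $Y$ is binary and each test takes values in a fixed set of size $A$;
\item[(c)] $(CM^2/\eps)^M$, with $C$ absolute.
\end{enumerate}
\end{theorem}

\begin{theorem}[Minimax regret]\label{thm:minimax}
Fix $M\ge1$, $A\ge3^{M+1}$, $p\ge0$, $\beta>0$ and $0<\bar c\le1/(32M)$. Under Assumptions~\ref{as:mar} and \ref{as:pos}, for $n\ge1$, $0<\eps\le\bar c/16$ and $\nu$ uniform on $[\bar c-\eps,\bar c+\eps]^M$,
\[
\inf_{\widehat\dd}\sup_{P\in\mathcal P}\int\EE_P\Reg_P(\widehat\dd_c,c)\,d\nu(c)
\;\asymp\;\min\Big\{r_n,\ \frac{r_n^2}{\eps^{\lceil M/2\rceil}}\Big\}.
\]
The constants depend only on $(M,A,p,\beta,\bar c,\upi)$. The upper bound is attained by $\dd_c^{\widehat P}$, and holds for every $A$ and every box of half-width $\eps$ in $[0,1]^M$. If $\eps^{\lceil M/2\rceil}/r_n$ is below a suitable constant, a single prior on $\mathcal P$ has Bayes regret of order at least $r_n$ at each price in the box.
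\end{theorem}

Price variation thus improves the first-order rate exactly when $\eps\gg r_n^{1/\lceil M/2\rceil}$. Without a baseline, this threshold is $n^{-1/2}$ for one or two tests, $n^{-1/4}$ for three or four, and $n^{-1/10}$ for nine or ten.

\begin{remark}
The laws in the lower bound share their predictors, so the rate is unchanged if the $m_S$ are supplied to the learner. The difficulty lies in deciding what to measure. Theorem~\ref{thm:oracle} also applies to any other estimator of $P$ with a Hellinger guarantee.
\end{remark}

\subsection{A growing number of tests}

For typical prices, fewer tests suffice than in Theorem~\ref{thm:every}. Among many interchangeable tests, a good policy orders the cheapest first. The prices it pays are then order statistics, which vary much less than the individual prices.

Let $\nu$ be uniform on $[1/(64M),1/(32M)]^M$, and let records be complete. Define $\mathcal T_{n,M}$ as the supremum, over pairs of laws with finite-valued tests and binary outcome, of the minimax price-averaged regret over that pair.

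\begin{theorem}[Threshold in the number of tests]\label{thm:growing}
There is an absolute constant $C$ such that $\mathcal T_{n,M}\le(CM^3)^M/n$ for all $n,M$. For $2560\le M\le n/64$ and $k=\lfloor M/5\rfloor$,
\[
\mathcal T_{n,M}\ge C^{-1}\min\big\{(Mn)^{-1/2},\ (k/32)^k/n\big\}.
\]
Consequently, along sequences with $M=O(\log n)$, we have $\mathcal T_{n,M}\le n^{-1+o(1)}$ if and only if $M=o(\log n/\log\log n)$. Along such sequences, $\mathcal T_{n,M}\ge n^{-1/2-o(1)}$ once $M\ge3\log n/\log\log n$.
\end{theorem}

\section{Application to COST-Q}

We return to the two-test setting of \citet{zhou2026}, without a baseline. For every fixed box of prices and fixed finite alphabets, Theorem~\ref{thm:minimax} gives price-averaged regret $O(1/n)$. COST-Q need not achieve this. It estimates the common term $Q_{12}$ in \eqref{eq:diamond} separately along the two paths, so the two errors do not cancel.

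Let the recorded first decision be uniform on stopping, test 1 and test 2, and let the remaining test follow with probability $1/2$. Give COST-Q the true predictors, propensities and auxiliary contrasts. Use a fixed number $K\ge2$ of equal folds, and least squares over all functions of the history (cell means) in its final regressions.

\begin{prop}[Suboptimality of path-specific estimation]\label{prop:costq}
There are laws $P^{(n)}$ on fixed finite alphabets such that, for all $c_1,c_2>0$ with $c_1+c_2<1/16$, this implementation satisfies
\[
\liminf_{n\to\infty}\sqrt n\;\EE\,\Reg_{P^{(n)}}(\widehat\dd_c,c)\ge c_2/3 .
\]
\end{prop}

By Fatou's lemma, its price-averaged regret is also of order at least $n^{-1/2}$ on any box in this region. The first-order guarantee is therefore accurate for this implementation, while another estimator has a squared rate on average over the same prices.

\section{Discussion and Conclusion}

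Price variation is a weak substitute for a margin condition in sequential testing. Every pair of tests can absorb one power of the price range, and no more than that in the worst case. The cause is the existence of several routes to one information state. The same structure suggests that an estimator should assign a single value to that state, whichever route produced it.

The results have several limitations. The hard laws are artificial, use large alphabets, and require equal nominal prices within each pair. They describe worst cases and do not predict behavior in a given cohort. For unrestricted test values, we do not know whether the logarithm in Theorem~\ref{thm:oracle}(a) can be removed, and our proof of (b) gives no explicit constant. Theorem~\ref{thm:growing} identifies the threshold only up to a constant factor. The upper bounds require estimating the joint law and solving the full dynamic program, both of which can be expensive. Whether a modified Q-learning method attains them under weaker modeling assumptions remains open.

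\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proof of Proposition~\ref{prop:hard}}\label{s:hard}

We write $J_\theta$ and $V_\theta$ for the loss and value under $P_\theta$, suppressing $c$.

\paragraph{Step 1: The laws.}
Let $\JJ$ be the set of paired tests, and $\JJ_{>l}$ those in pairs $l+1,\dots,L$. Put $\lambda_l=(4\rho)^l$ for $1\le l\le L$ and $\lambda_0=1-\sum_{l=1}^L\lambda_l$. Draw independently uniform signs $\sigma_1,\dots,\sigma_L,\xi,\zeta$ and an index $I$ with $\Pr(I=l)=\lambda_l$. Let $\tau=\prod_l\sigma_l$ and $w=\bar c_0-\eps$. Given these variables, draw independently
\[
Z\sim\mathrm{Bernoulli}\{16(w+\theta\tau)\},\qquad Y\sim\mathrm{Bernoulli}\{\tfrac12+\tfrac14(\xi+\zeta)\}.
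\]
By \eqref{eq:prices}, the first parameter lies in $[3\uc,7/8]$.

Define \emph{messages} $W_l=\xi\,\I(I=l)$, viewed in $\mathbb Z_3$, with the following \emph{key sets}:
\[
\begin{array}{ll}
W_0:&\JJ;\\
W_1:&\JJ\quad\text{and}\quad\JJ_{>1}\cup\{(1,\sigma_1),\star\};\\
W_l\ (l\ge2):&\JJ_{>l}\cup\{(l,z),(l-1,z\sigma_l)\}\quad\text{for each }z=\pm1.
\end{array}
\]
For each of these $2L+1$ combinations of a message and a key set, independently give every test a \emph{share} in $\mathbb Z_3$. The shares are uniform subject to their sum over the key set being the message. Test $(l,z)$ reports $\sigma_l$ and its shares. Test $\star$ reports $Z\zeta$ and its shares. If $L=0$, there are no messages or shares, and $\tau=1$.

Given all earlier variables, the shares held by a set of tests that does not contain the key set are independent and uniform. A key set that depends on $\sigma_l$ contains a member of pair $l$, so $\X_S$ determines which key sets lie in $S$. Hence $\X_S$ either exhibits a nonzero message and determines $\xi$, or leaves $\xi$ uniform. Likewise, it determines $\zeta$ if $\star\in S$ and $Z=1$, and otherwise leaves $\zeta$ uniform. When both signs are unknown, they are conditionally independent. Thus $m_S=\frac12+\frac14(\widehat\xi+\widehat\zeta)$, where an unknown sign is replaced by $0$. This proves (i). With these predictors,
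\begin{equation}\label{eq:loss}
J_\theta(\dd)=\tfrac18+\tfrac1{16}\Pr(\xi\text{ unknown})+\tfrac1{16}\Pr(\zeta\text{ unknown})+\EE\sum_{j\in S_\dd}c_j .
\end{equation}
Only the law of $Z$ given $\sigma$ depends on $\theta$, and it does so affinely. Since $\uc\le1/32$,
\[
H^2(P_{u+\theta},P_{u-\theta})\le(32\theta)^2\Big(\frac1{12\uc}+2\Big)\le\frac{150\,\theta^2}{\uc},
\]
which is (ii).

Put $b=c_\star-w\in[0,2\eps]$. If $L=0$, then $V_\theta=\frac14+\min(0,b-\theta)$, and (iii) follows. Assume from now on that $L\ge1$.

\paragraph{Step 2: A lower bound for every policy under $P_0$.}
All paired tests together cost less than $1/16$ and reveal $\xi$. By \eqref{eq:loss}, we may assume that the policy never stops while $\xi$ is unknown. Under $P_0$, the decision to order $\star$ is independent of $Z$, so
\begin{equation}\label{eq:loss0}
J_0(\dd)=\tfrac3{16}+\EE\sum_{j\in S_\dd\cap\JJ}c_j+b\Pr(\star\in S_\dd).
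\end{equation}

Consider a \emph{null experiment}, identical to $P_0$ except that all messages are zero. In it, the policy runs until it has ordered all of $\JJ$. Let $(l,z_l)$ be the first member of pair $l$ that it orders, and let $\KK$ be the event that it orders $\star$ before completing $\JJ$. Below, probabilities involving $z_l$ and $\KK$ refer to this experiment. We use two facts.

First, $z_l$ is independent of $\sigma_l$. Indeed, the reports of all tests outside pair $l$ are jointly independent of $\sigma_l$, and $z_l$ is chosen from such reports.

Second, condition on $\sigma$ and $I=l$ under $P_0$. The reports of any set containing no key set of $W_l$ have their null law. Hence the sequence of orders, up to and including the one that first completes a key set of $W_l$, has its null law. The policy does not stop earlier.

For $l\ge2$, put $q_l=\Pr(z_{l-1}\ne z_l\sigma_l)$. When a key set of $W_l$ is completed, the policy has ordered $\JJ_{>l}$, $(l,z_l)$ and $(l-1,z_{l-1})$. If $z_{l-1}\ne z_l\sigma_l$, it has ordered at least one more paired test. Since $b\ge0$, the event $I=l$ contributes to the last two terms of \eqref{eq:loss0} at least
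\begin{equation}\label{eq:levell}
\lambda_l\Big\{\sum_{j\in\JJ_{>l}}c_j+\EE c_{l,z_l}+\EE c_{l-1,z_{l-1}}+(\uc-\eps)q_l\Big\}.
\end{equation}

On $I=0$, all paired tests are ordered. On $I=1$, only $(1,-z_1)$ can be avoided, and only if $\KK$ occurs and $z_1=\sigma_1$. In both cases, $\star$ is ordered with probability at least $\Pr(\KK)$. Put $\bar\lambda=\lambda_0+\lambda_1\ge11/12$. The event $I\le1$ therefore contributes at least
\begin{align}
&\bar\lambda\sum_{j\in\JJ}c_j+\EE\Big[\I(\KK)\big\{\bar\lambda b-\lambda_1c_{1,-z_1}\I(z_1=\sigma_1)\big\}\Big]\nonumber\\
&\qquad\ge\bar\lambda\sum_{j\in\JJ}c_j+\tfrac12\big(\bar\lambda b-\lambda_1\EE c_{1,-z_1}\big).\label{eq:level1}
\end{align}
Here we used $0\le\bar\lambda b\le2\eps\le\lambda_1c_{1,\pm1}$, which makes $\KK=\{z_1=\sigma_1\}$ the minimizing event, and the independence of $z_1$ and $\sigma_1$.

Write $\gamma_l=(c_{l,+1}-c_{l,-1})/2\in[-\eps,\eps]$ and $\lambda_{L+1}=0$. Set $\alpha_1=\lambda_1/2+\lambda_2$, and $\alpha_l=\lambda_l+\lambda_{l+1}$ for $l\ge2$. Adding \eqref{eq:levell} and \eqref{eq:level1} gives
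\begin{equation}\label{eq:master}
J_0(\dd)\ge J^\circ+\sum_{l=1}^L\alpha_l\gamma_l\,\EE z_l+(\uc-\eps)\sum_{l=2}^L\lambda_lq_l ,
\end{equation}
where $J^\circ$ depends on $c$ but not on the policy.

For $l<L$, we have $\EE(z_{l+1}\sigma_{l+1})=0$, so $|\EE z_l|\le2q_{l+1}$. Since $\alpha_l\le\frac54\lambda_l$ and $\eps\lambda_l=\uc\lambda_{l+1}/4$,
\[
|\alpha_l\gamma_l\,\EE z_l|\le\tfrac58\,\uc\,\lambda_{l+1}q_{l+1}\le(\uc-\eps)\lambda_{l+1}q_{l+1}.
\]
The last sum in \eqref{eq:master} thus absorbs every term with $l<L$. As $\alpha_L\le\lambda_L$, we obtain
\begin{equation}\label{eq:V0}
V_0\ge J^\circ-\lambda_L\eps=J^\circ-\Delta/2 .
\end{equation}

\paragraph{Step 3: Two competing policies.}
For $z=\pm1$, define $\dd_z$ as follows.
\begin{enumerate}
\item Order $(L,z_L)$ with $z_L=z$.
\item For $l=L,\dots,2$: order $(l-1,z_{l-1})$ with $z_{l-1}=z_l\sigma_l$, and read $W_l$. Stop if $W_l\ne0$, and otherwise order $(l,-z_l)$.
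\item If $z_1=\sigma_1$, order $\star$, read $W_1$, and stop if $W_1\ne0$.
\item If not yet stopped, order $(1,-z_1)$ and stop.
\end{enumerate}
This policy attains equality in \eqref{eq:levell} and \eqref{eq:level1}, with all $q_l=0$ and $\EE z_l=0$ for $l<L$. It orders $\star$ exactly when $I\le1$ and $\tau=z$, and its orders do not depend on $Z$. By \eqref{eq:loss}, $J_\theta(\dd_z)=J^\circ+z\alpha_L\gamma_L-z\bar\lambda\theta/2$. Therefore
\begin{equation}\label{eq:two}
J_s(\dd_{+1})+J_{-s}(\dd_{-1})=2J^\circ-\bar\lambda s .
\end{equation}
Together, \eqref{eq:V0} and \eqref{eq:two} give $2V_0-V_s-V_{-s}\ge\bar\lambda s-\Delta$, which implies (iii). \qed

\section{Proofs of the statistical lower bounds}

We use the methods of Le Cam and Assouad \citep[Chapter 2]{tsybakov2009}. For an affine family $P_\theta$, define
\[
D(u,\theta;c)=2V_u(c)-V_{u+\theta}(c)-V_{u-\theta}(c)\ge0 .
\]
Every policy satisfies $J_{u+\theta}(\dd)+J_{u-\theta}(\dd)=2J_u(\dd)\ge2V_u$. Its two regrets therefore sum to at least $D(u,\theta;c)$. If the laws of the two samples are within total variation $1/2$, integrating against their minimum gives
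\begin{equation}\label{eq:lecam}
\frac12\sum_\pm\EE_{u\pm\theta}\Reg_{P_{u\pm\theta}}(\widehat\dd_c,c)\ge\frac14D(u,\theta;c).
\end{equation}
This condition holds whenever $nH^2\le1/4$. By Proposition~\ref{prop:hard}(ii), it holds for $\theta=\sqrt{\uc/n}/25$. Sequentially missing records are obtained from complete ones by a kernel that does not depend on $P$, so they cannot help the learner.

\begin{lemma}\label{lem:pigeon}
Suppose $0<\Delta\le\uc/8$, and that $\nu$ gives probability at least $4/5$ to prices with $D(0,s;c)\ge s/2-\Delta$ for all $0\le s\le3\uc/4$. For every $0<\theta\le\uc/4$, there is a $u$ with $|u|+\theta\le3\uc/4$ and
\[
\int D(u,\theta;c)\,d\nu(c)\ge\tfrac1{10}\min\{\theta,\ \theta^2/(4\Delta)\}.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil4\Delta/\theta\rceil$. Then $4\Delta\le N\theta\le3\uc/4$, so $\int D(0,N\theta;c)\,d\nu\ge N\theta/5$. In the identity
\[
D(0,N\theta;c)=\sum_{|i|<N}(N-|i|)\,D(i\theta,\theta;c),
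\]
the weights sum to $N^2$. Some $u=i\theta$ therefore has $\int D(u,\theta;c)\,d\nu\ge\theta/(5N)$. Finally, $N\le2\max(1,4\Delta/\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Apply Proposition~\ref{prop:hard} with $L=\lceil M/2\rceil-1$, all nominal prices equal to $\uc=\bar c$, and $\rho=1/16$. If $M$ is even, add a constant test. Let $\theta=\sqrt{\bar c/n}/25\le\bar c/4$. The hypotheses imply $M\ge5$ and $4^L\ge\sqrt n\ge12.5\sqrt{n\bar c}$. Hence $\Delta=\bar c\,4^{-L}/8\le\theta/4$, and $D(0,\theta;c)\ge\theta/4$ throughout the box. Take $P_\pm=P_{\pm\theta}$. By \eqref{eq:lecam}, the average regret is at least $\theta/16=1/(400\sqrt{32Mn})$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
Take $L=\lceil M/2\rceil-1$ and all nominal prices equal to $\uc=\bar c$, adding a constant test if $M$ is even. Then $\Delta\asymp\eps^{\lceil M/2\rceil}$. If $p=0$, apply Lemma~\ref{lem:pigeon} and \eqref{eq:lecam} with $\theta=\kappa n^{-1/2}$ for a small constant $\kappa$.

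If $p\ge1$, let $k=\lceil n^{1/(2\beta+p)}\rceil$ and $\theta=\kappa k^{-\beta}\asymp r_n$, and take $u$ from Lemma~\ref{lem:pigeon}. Divide $[0,1]^p$ into $k^p$ equal cubes. Fix a smooth $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^p$, and equal to $1$ on a set of volume at least $1/2$. Let $\psi_j$ be its copy on cube $j$. For a sign vector $\omega$, let the conditional law given $X_0=x_0$ be $P_{\vartheta(x_0)}$, where $\vartheta=u+\theta\sum_j\omega_j\psi_j$.

The complete vector of tests determines $\sigma$ and $Z$. Each cell probability is therefore a constant in $[0,1]$ times $16(w+\vartheta\tau)$ or $1-16(w+\vartheta\tau)$. Both factors are bounded away from zero. For small $\kappa$, the square roots have H\"older norm at most $2$, so these laws belong to $\mathcal P$.

Changing one sign gives $nH^2\le150\,n\theta^2k^{-p}/\bar c\le1/4$ for small $\kappa$. Regret is the integral of the nonnegative conditional regret given $X_0$. Apply the argument for \eqref{eq:lecam} on each set $\{\psi_j=1\}$ and sum over $j$. Under the uniform prior on $\omega$, the Bayes regret at $c$ is at least $D(u,\theta;c)/8$. Lemma~\ref{lem:pigeon} now gives the stated rate.

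If $4\Delta\le\theta$, take $u=0$, for either value of $p$. Then $D(0,\theta;c)\ge\theta/4$ at each price, which proves the last assertion of the theorem.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:growing}]
Put $\uc=1/(64M)$, $L=2k$, $\rho=\sqrt{2/k}\le1/16$ and $\eps=\rho\uc$. We simulate the tests of Proposition~\ref{prop:hard}, now called \emph{virtual}, by five pools of $k$ real tests. Any remaining real tests are constant.

Assign the virtual test $(l,z)$ to one of four pools according to $z$ and the parity of $l$, and give it rank $r=\lceil(L+1-l)/2\rceil$. Encode its report as an element of a finite field with more than $k$ elements. Independently for each virtual test, choose a uniform polynomial of degree less than $r$ with this constant term. The real tests in a pool are indexed by distinct nonzero field elements, and each reports the values of the pool's polynomials at its index. Thus any $r$ real tests reveal the virtual reports of ranks $1,\dots,r$. Given all virtual variables, their joint law depends only on those reports \citep{shamir1979}. Every test in the fifth pool reports the value of $\star$, which has rank $1$.

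Define the price of a virtual test of rank $r$ as the $r$th smallest price in its pool, and its nominal price as $\uc(1+r/k)$. These nominal prices satisfy \eqref{eq:prices}. The empirical distribution function of $k$ independent uniform variables deviates from the true one by more than $\rho$ with probability at most $2e^{-2k\rho^2}$ \citep{massart1990}. With probability at least $1-10e^{-4}>4/5$, all virtual prices are therefore within $\eps$ of their nominal values. Fix such prices.

Any real policy can be simulated by a randomized virtual policy. When the real policy orders its $r$th test in a pool, the virtual one orders the test of rank $r$, if there is one, and generates the real report. It makes the same prediction and pays no more. Hence \eqref{eq:V0} holds for the real problem.

Conversely, $\dd_z$ completes pair $l$ before starting pair $l-2$, so it orders the virtual tests of each pool by increasing rank. Ordering the real tests from cheapest to most expensive implements $\dd_z$ at the same cost. Hence \eqref{eq:two} also holds.

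The real laws are images of $P_\theta$ under a fixed kernel. They are therefore affine in $\theta$ and satisfy Proposition~\ref{prop:hard}(ii). Apply Lemma~\ref{lem:pigeon} and \eqref{eq:lecam} with $\theta=\sqrt{\uc/n}/25$ and $\Delta\le(\uc/8)(32/k)^k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}

We bound the curvature of the optimal value along a segment of measures, and then convert curvature into regret.

\subsection{A curvature bound}

Consider $m$ finite-valued tests on a finite measure space $(\Omega,\mu)$, without a baseline. Stopping with the set $S$ incurs a fixed loss $\ell_S:\Omega\to[0,1]$. For a function $|h|\le1/2$ and $t\in[-1,1]$, put $d\mu_t=(1+th)\,d\mu$ and $\chi^2=\int h^2d\mu$. Define
\[
J_\dd(t,c)=\int\Big(\ell_{S_\dd}+\sum_{j\in S_\dd}c_j\Big)d\mu_t,\qquad V(t,c)=\min_\dd J_\dd(t,c).
\]
The minimum is over finitely many decision trees, so $V$ is concave and piecewise affine in $t$. Negative prices are allowed in this subsection. A dot denotes $\partial_t$. Set
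\[
B(c)=\dot V(-1+,c)-\dot V(1-,c),\qquad\text{so that}\qquad 2V(0,c)-V(1,c)-V(-1,c)\le B(c).
\]
Let $Q_0$ be the loss of stopping at once, and define $Q_j$ and $Q_{ij}$ as in Section~\ref{sec:contrast}. Let $B_j$ be the analogue of $B$ for $Q_j$; note that $B_0=0$. Splitting $\Omega$ by the value of $X_j$ writes $B_j$ as a sum of curvatures of problems with $m-1$ tests, whose values of $\chi^2$ add up to $\chi^2$. In particular, $B_j$ does not depend on $c_j$.

\begin{lemma}\label{lem:rec}
Let $\avg$ denote the average over a rectangle $\prod_jI_j\subseteq[-1,1]^m$ with half-widths $w_j$. Put $\phi_{ij}(x)=\{w_i+w_j\dist(x,I_i)\}^{-1}$. Then
\[
\avg B\le\sum_j\avg B_j+16\sum_{i\ne j}\avg\int_{-1}^1\phi_{ij}(x)\,B_j\big|_{c_i=x}\,dx+C m^2\chi^2\sum_j\frac1{w_j},
\]
where the sums run over tests and $C$ is absolute.
\end{lemma}

\begin{proof}
\emph{Step 1: Changes of the first action.}
For $0\le i<j\le m$ and $G=Q_i-Q_j$, define
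\[
N_{ij}=\liminf_{\eta\downarrow0}\frac1\eta\int_{-1}^1\dot G^2\,\I(|G|\le\eta)\,dt .
\]
Since $G$ is piecewise affine, $N_{ij}\ge|\dot G(t^*+)|$ at any zero $t^*\in(-1,1)$. If one action $j$ is optimal near both endpoints, then $B=B_j$. Otherwise, the difference $G$ between the two endpoint actions $i,j$ has such a zero, and concavity gives $B\le B_i+B_j+|\dot G(t^*+)|$. Thus
\begin{equation}\label{eq:switch}
B\le\sum_jB_j+\sum_{i<j}N_{ij}.
\end{equation}
By Fatou's lemma, it suffices to bound the averages of the integrals defining $N_{ij}$ uniformly in $\eta$.

For $G=Q_0-Q_j$, we have $|\partial G/\partial c_j|=\mu_t(\Omega)\ge\mu(\Omega)/2$ and $\dot G^2\le(m+1)^2\mu(\Omega)\chi^2$. Averaging over $c_j$ gives $\avg N_{0j}\le4(m+1)^2\chi^2/w_j$.

\emph{Step 2: The value of postponing a test.}
Fix tests $i\ne j$ and all other prices, and write $x=c_i$, $y=c_j$. By \eqref{eq:diamond}, $G=a(t,x)-b(t,y)$, where $a=Q_{ij}-Q_j$ and $b=Q_{ij}-Q_i$. The function $a$ is nonnegative and convex in $x$. Its slope $a'$ is the $\mu_t$-measure of the event that an optimal tree starting with $j$ omits $i$.

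Moreover, $a=0$ for $x\le-1$. Indeed, any tree starting with $j$ can be modified to order $i$ second and otherwise behave as before. Where it previously omitted $i$, its loss changes by at most $1+x\le0$. Convexity now gives $a\le2a'$ on $[-1,1]$. The same statements hold for $b$.

The lower envelope of the lines $x\mapsto J_\dd(t,x)$ has a structure determined by the signs of finitely many polynomials in $t$. Outside a finite set of $t$, it therefore locally consists of a fixed sequence of trees. The leftmost line is $Q_{ij}$. Locally in $t$, then, $Q_{ij}$ is affine in $t$ and
\[
a(t,x)=\sum_r\kappa_r(t)\,\{x-x_r(t)\}_+ ,
\]
where $\kappa_r>0$, $x_r\ge-1$, and both $\kappa_r$ and $\kappa_rx_r$ are affine in $t$.

Let $\phi=\phi_{ij}$ and $\Psi(t)=\int_{-1}^1\phi(x)\,Q_j(t,x)\,dx$. Each $x_r$ is either constant or equals $\pm1$ at only finitely many $t$. Differentiating twice gives, for almost every $t$,
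\[
s(t):=-\ddot\Psi(t)=\sum_{r:\,x_r<1}\phi(x_r)\,\kappa_r\dot x_r^2 .
\]
Since $\Psi$ is concave,
\begin{equation}\label{eq:sint}
\int_{-1}^1s(t)\,dt\le\dot\Psi(-1+)-\dot\Psi(1-)=\int_{-1}^1\phi B_j\,dx .
\end{equation}

For almost every $x\in I_i$,
\[
\dot a=\int_{-1}^x\Big(\sum_{x_r<v}\dot\kappa_r\Big)dv-\sum_{x_r<x}\kappa_r\dot x_r .
\]
The integrand is the $\mu$-integral of $h$ over the event that $i$ is omitted at price $v$. By Cauchy--Schwarz and $\mu\le2\mu_t$, its absolute value is at most $\chi\sqrt{2a'(t,v)}$. A second application bounds the first term by $2\chi\sqrt a$ in absolute value. For the second term, $\dist(x_r,I_i)\le x-x_r$, so $\sum_{x_r<x}\kappa_r/\phi(x_r)\le w_ia'+w_ja$. Its square is thus at most $(w_ia'+w_ja)s(t)$. Altogether,
\begin{equation}\label{eq:adot}
\dot a^2\le(w_ia'+w_ja)\,\{2s(t)+8\chi^2/w_j\}.
\end{equation}

\emph{Step 3: Averaging over the two prices.}
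Fix $t$. Since $a$ and $b$ are nondecreasing, the integral of $a'\,\I(|a-b|\le\eta)$ over $x$ is at most $2\eta$, and likewise for $b'$ over $y$. On $\{|a-b|\le\eta\}$ we have $a\le b+\eta\le2b'+\eta$. Hence
\[
\int_{I_i}a'\,\I(|G|\le\eta)\,dx\le2\eta,\qquad\int_{I_j}a\,\I(|G|\le\eta)\,dy\le6\eta .
\]
The average of $(w_ia'+w_ja)\,\I(|G|\le\eta)$ over $I_i\times I_j$ is therefore at most $4\eta$. By \eqref{eq:sint} and \eqref{eq:adot}, the average of $\eta^{-1}\int\dot a^2\,\I(|G|\le\eta)\,dt$ over $I_i\times I_j$ is at most
\[
8\int_{-1}^1\phi_{ij}B_j\,dx+64\chi^2/w_j .
\]
The same bound holds for $b$, with $i$ and $j$ exchanged. Use $\dot G^2\le2\dot a^2+2\dot b^2$, average over the other prices, and substitute into \eqref{eq:switch}.
\end{proof}

Call a price \emph{narrow} if its interval has half-width $\eps$, and \emph{wide} if its interval is $[-1,1]$. Let $f(k,l)$ be the smallest constant for which $\avg B\le f(k,l)\chi^2$ in all problems with $k$ narrow and $l$ wide prices. Put $\Lambda=\log(e/\eps)$.

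\begin{lemma}\label{lem:f}
We have $f(k,l)\le C_{k+l}\,\Lambda^{k+l}\eps^{-\lceil k/2\rceil}$. Also $f(0,m)\le(Cm^2)^m$, with $C$ absolute.
\end{lemma}

\begin{proof}
Use induction on $k+l$, starting from $f(0,0)=0$. Divide the terms of Lemma~\ref{lem:rec} by $\chi^2$. Each $\avg B_j$ contributes at most $f(k-1,l)$ or $f(k,l-1)$. Each $1/w_j$ is at most $\eps^{-\lceil k/2\rceil}$. For the integral with weight $\phi_{ij}$, there are three cases.
\begin{itemize}
\item If $i$ is wide, then $\phi_{ij}\le1$. The integral contributes at most $2f(k-1,l)$ or $2f(k,l-1)$.
\item If $i$ and $j$ are narrow, then $\phi_{ij}\le1/\eps$. Test $j$ is removed and $i$ becomes wide, so the contribution is at most $2\eps^{-1}f(k-2,l+1)$.
\item If $i$ is narrow and $j$ is wide, then $\phi_{ij}=1/\{\eps+\dist(\cdot,I_i)\}$. Cover $[-1,1]$ by the adjacent translates of $I_i$ that it contains and by two end intervals of length $2\eps$. Summing the resulting harmonic series gives at most $C\Lambda f(k,l-1)$.
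\end{itemize}
Each term satisfies the claimed bound. When all prices are wide, the recursion reads $f(0,m)\le32m^2f(0,m-1)+Cm^3$, which gives the second claim.
\end{proof}

The second case explains the exponent: a factor $1/\eps$ is paid for two narrow prices at once.

\subsection{General tests and removal of the logarithm}

We claim that, for a probability measure $\mu$ and a box as in Theorem~\ref{thm:oracle},
\begin{equation}\label{eq:jensen}
\int\{2V(0,c)-V(1,c)-V(-1,c)\}\,d\nu(c)\le\Gamma\chi^2 ,
\end{equation}
with $\Gamma$ of the form (a), (b) or (c), now allowing a baseline and general tests.

For finite-valued tests and baseline, split by the value of the baseline. Then (a) follows from the bound on $f(M,0)$. Part (c) follows from the bound on $f(0,M)$, because the integrand is nonnegative and the box occupies a fraction $\eps^M$ of $[-1,1]^M$.

For general variables, restrict policies to increasing finite partitions that generate the Borel sets, leaving $\mu$, $h$ and $\ell_S$ unchanged. Every measurable decision rule agrees with such a rule outside a set of arbitrarily small $\mu$-measure. The restricted values therefore converge to $V(t,c)$, and bounded convergence proves (a) and (c).

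For (b), condition on $X_0$ and integrate afterwards. We may then take $\Omega$ to be a fixed set of size $2A^M$. Let $\Theta(\eps)$ be the supremum of the left side of \eqref{eq:jensen} divided by $\chi^2$, over $\mu$, $h$, $(\ell_S)$ and the center of the box, with $\chi^2>0$. We use two standard facts \citep[Chapter 2]{bochnak1998}:
\begin{itemize}
\item A finite supremum of a semialgebraic function over a semialgebraic family of sets is semialgebraic.
\item A nonnegative semialgebraic function of $\eps$ either vanishes near $0$ or is asymptotic to $C\eps^{-\gamma}$ as $\eps\downarrow0$, for some $C>0$ and rational $\gamma$.
\end{itemize}
Here $V(t,\cdot)\ge0$ is the minimum of a fixed number of affine functions, with coefficients polynomial in the parameters. Its integral over the box is the volume of a polytope in $\mathbb R^{M+1}$. This volume is semialgebraic in the parameters. To see this, partition the parameter space by the signs of the minors of the defining inequalities. On each part, the vertices are rational functions and one triangulation applies, so the volume is a sum of absolute determinants.

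Thus $\Theta$ is semialgebraic. Part (a) forces $\gamma\le\lceil M/2\rceil$, which proves (b) for small $\eps$. For $\eps$ bounded away from zero, (b) follows directly from (a).

\subsection{From curvature to regret}

Let $g,\widetilde g$ be densities of $P,\widetilde P$, and write $H=H(P,\widetilde P)$. Let $\widetilde m_S\in[0,1]$ be the predictors of $\widetilde P$, and use the fixed losses $\ell_S=(Y-\widetilde m_S)^2$. Let $g'$ be $g$ clipped to $[\widetilde g/2,3\widetilde g/2]$. Take $\mu=\widetilde P$ and $h=g'/\widetilde g-1$, with $h=0$ where $\widetilde g=0$.

Pointwise, $(g'-\widetilde g)^2/\widetilde g\le5(\sqrt g-\sqrt{\widetilde g})^2$. If $g\ne g'$, then $|g-\widetilde g|>\widetilde g/2$, and so $|g-g'|\le|g-\widetilde g|\le10(\sqrt g-\sqrt{\widetilde g})^2$. Hence
\[
\chi^2\le5H^2,\qquad\int|g-g'|\le10H^2 .
\]
The policy $\dd=\dd_c^{\widetilde P}$ is optimal at $t=0$, so $J_\dd(1,c)+J_\dd(-1,c)=2V(0,c)$. It follows that
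\[
J_\dd(1,c)-V(1,c)\le2V(0,c)-V(1,c)-V(-1,c).
\]
By \eqref{eq:jensen}, the $\nu$-average of the left side is at most $5\Gamma H^2$. Replacing $\mu_1$ by $P$ adds at most $10(M+1)H^2$, since total losses lie in $[0,M+1]$.

It remains to compare with policies that use the true predictors. The event $\{S_{\dd'}=S\}$ is a function of $\X_S$ for any deterministic policy $\dd'$. Replacing $\widetilde m_S$ by $m_S$ therefore lowers its loss by at most $\sum_S\EE_Pe_S^2$, where $e_S=m_S-\widetilde m_S$. By the definition of conditional means and Cauchy--Schwarz,
\[
\int e_S^2(g+\widetilde g)=\int e_S\,(2Y-m_S-\widetilde m_S)(g-\widetilde g)\le2H\Big\{2\int e_S^2(g+\widetilde g)\Big\}^{1/2}.
\]
Thus $\EE_Pe_S^2\le8H^2$. The price-averaged regret is at most $\{5\Gamma+10(M+1)+2^{M+3}\}H^2$, and the additional terms are absorbed into each form of $\Gamma$. \qed

\section{Proofs of the statistical upper bounds}\label{s:est}

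Write $P^{o}$ for the law of a record. Its propensity factor is the same for every $P$. Keeping only complete records and using Assumption~\ref{as:pos} gives
\begin{equation}\label{eq:obs}
H^2(P^o,\widetilde P^o)\ge\upi\,H^2(P,\widetilde P).
\end{equation}

Suppose first that $p=0$. Let $\mathbb P_n$ be the empirical law of the records, which take at most $N=N(M,A)$ values. Maximum likelihood gives $\KL(\mathbb P_n\|\widehat P^o)\le\KL(\mathbb P_n\|P^o)$. The right side is bounded by the chi-squared divergence, whose mean is at most $N/n$. Since $H^2\le\KL$, the triangle inequality and \eqref{eq:obs} give $\EE H^2(P,\widehat P)\le4N/(n\upi)$.

Next, let $\widehat P$ maximize the likelihood over a finite class $\mathcal N$. We recall the standard argument \citep{barron1991}. Let $R(P')$ be the square root of the sample likelihood ratio of $P'$ to $P$. Then $\EE R(P')\le\exp\{-nH^2(P^o,P'^o)/2\}$. Summing over $\mathcal N$ and applying Jensen's inequality yields
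\[
\EE\{\log R(\widehat P)+nH^2(P^o,\widehat P^o)/2\}\le\log|\mathcal N| .
\]
For every $P'\in\mathcal N$, we have $\EE\log R(\widehat P)\ge\EE\log R(P')\ge-n\KL(P\|P')/2$. Hence
\begin{equation}\label{eq:sieve}
\upi\,\EE H^2(P,\widehat P)\le\frac{2\log|\mathcal N|}n+\min_{P'\in\mathcal N}\KL(P\|P').
\end{equation}

For $p\ge1$, choose a subset of $\mathcal P$ that approximates all square-root cell probabilities uniformly to within $r=r_n$. Its log-cardinality can be taken to be at most $Cr^{-p/\beta}=Cnr^2$ \citep[Theorem 2.7.1]{vdv1996}. Form $\mathcal N$ by mixing each member with the uniform law on the cells, with weight $r^2$ on the latter. For every $P\in\mathcal P$, some $P'\in\mathcal N$ then has square-root cell probabilities within $2r$ of those of $P$, and at least a constant multiple of $r$. Bounding $\KL$ by the chi-squared divergence gives $\KL(P\|P')\le Cr^2$.

In both cases, therefore, $\EE H^2(P,\widehat P)\le Cr_n^2$. Theorem~\ref{thm:oracle}(b) bounds the price-averaged regret by $Cr_n^2\eps^{-\lceil M/2\rceil}$. Optimality under $\widehat P$ also gives, at each price,
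\[
\Reg_P(\dd_c^{\widehat P},c)\le(M+1)\|P-\widehat P\|_1\le2(M+1)H(P,\widehat P),
\]
which has mean at most $Cr_n$. This completes the proof of Theorem~\ref{thm:minimax}.

For Theorem~\ref{thm:growing}, apply \eqref{eq:sieve} to the given pair with $\upi=1$, and use Theorem~\ref{thm:oracle}(c) with $\eps=1/(128M)$. This gives the upper bound. If $M=o(\log n/\log\log n)$, then $(CM^3)^M=n^{o(1)}$. If $M\ge a\log n/\log\log n$ along a subsequence, with $a>0$, then $(k/32)^k\ge n^{a/5-o(1)}$ along it. The remaining assertions follow. \qed

\section{Proof of Proposition~\ref{prop:costq}}

Let $\xi_1,\xi_2$ be uniform signs and $Z\sim\mathrm{Bernoulli}(\delta)$, all independent, with $\delta=n^{-1/2}$. Set
\[
X_1=(\xi_1,Z\xi_2),\qquad X_2=\xi_2,\qquad\Pr(Y=1\mid X_1,X_2)=\tfrac12+\tfrac14\xi_1\xi_2 .
\]
The prediction loss is $1/4$ while $\xi_1\xi_2$ is unknown. Once it is known, the loss is $3/16+U$, where $U$ has conditional mean zero and variance $3/64$. The optimal losses after the three first actions are
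\[
Q_0=\tfrac14,\qquad Q_2=\tfrac3{16}+c_1+c_2,\qquad Q_1=Q_2-\delta c_2 .
\]
Any policy that does not start with test 1 has regret at least $\delta c_2$.

We recall COST-Q in the notation of \citet{zhou2026}. The recorded decisions are $S_1,S_2$, the other test is $j^c$, and $\mathcal E_s$ is the cost-augmented loss in state $s$. With true nuisance functions, its second-stage estimate for fold $k$ is $\widehat\Delta^{(-k)}_{j^c\mid j}(x)=\Delta^*_{j^c\mid j}(x)+e_j^{(-k)}(x)$. Here $e_j^{(-k)}(x)$ is the mean of
\[
2\,\I(S_2=j^c)\{\mathcal E_{12}-\mathcal E_j-\Delta^*_{j^c\mid j}(x)\}
\]
over subjects outside fold $k$ with $S_1=j$ and $X_j=x$. Its first-stage estimate is
\[
\widehat\Delta_{j\mid0}=\Delta^*_{j\mid0}+\frac3n\sum_{i=1}^n\I(S_1^i=j)\Big[\mathcal E_j^i+\min\{0,\widehat\Delta^{(-k(i))}_{j^c\mid j}(X_j^i)\}-\mathcal E_0^i-\Delta^*_{j\mid0}\Big],
\]
where $k(i)$ is the fold of subject $i$ and $\Delta^*_{j\mid0}=Q_j-Q_0$.

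For $j=1$ and $Z=1$, the second-stage label is exactly $c_2$, so $e_1^{(-k)}=0$ in those cells. In all other cells, the true contrast is $c_{j^c}-1/16<0$ and the residual in braces is $U$. With probability tending to one, all cells are nonempty and all estimated second-stage signs are correct.

If the true second-stage contrasts were used, the bracket would have mean zero and variance $O(\delta)$, because it is bounded and is constant on $\{Z=0\}$. That part contributes $o_p(n^{-1/2})$. For the errors $e_j^{(-k)}$, the ratio of a cell's count inside a fold to its count outside tends in probability to $1/(K-1)$. Each subject lies outside $K-1$ folds. Therefore
\[
\widehat\Delta_{j\mid0}-\Delta^*_{j\mid0}=\frac6n\sum_{i=1}^n\I\{(S_1^i,S_2^i)=(j,j^c)\}\,U^i+o_p(n^{-1/2}),
\]
where including the subjects with $Z=1$ changes the sum negligibly. The two paths are disjoint and each has probability $1/6$. By the central limit theorem,
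\[
\sqrt n\,(\widehat\Delta_{1\mid0}-\widehat\Delta_{2\mid0})\ \Rightarrow\ N(-c_2,\,9/16).
\]
COST-Q does not start with test 1 when this difference is positive. The probability of that event tends to $\Pr\{N(0,1)>4c_2/3\}$, which exceeds $1/3$ because $c_2<1/16$. Multiplying by the regret $c_2/\sqrt n$ completes the proof. \qed

\end{document}
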